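# The Algebraic Staircase: What Online SGD Learns in Attention-Indexed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention matrix can be trained directly, as a product $UV^\top$, or as a square $WW^\top$. We determine which targets each choice can learn by online stochastic gradient descent (SGD) from $O(d^2)$ samples in the extensive-rank regime. The teacher may have any fixed number of heads, any smooth link and any joint spectrum. The answer is a finite recursion. Gradients expose new teacher directions given the known ones, and the parameterization then multiplies the known matrices together. Direct training forms no products, untied attention forms at least those of odd length, and tied attention forms all of them. We prove that SGD cannot pass the fixed point of this recursion, and that a randomly drawn student reaches it, with no genericity condition on the target. For symmetric teachers, no deeper factorization improves on tied attention. For independent Gaussian heads the recursion is explicit, and it shows that the three learnable classes are strictly nested. A sum of two or more softmax heads with the standard scaling is learned by untied attention exactly when the head dimensions are distinct, and never by direct training.

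## 1 Introduction

An attention layer [1] computes its scores from the product of a query matrix and a key matrix, and theory often replaces this product by one trainable matrix. At full head dimension the two descriptions give the same predictors. We ask whether they learn the same targets. When the rank grows with the embedding dimension $d$, the natural budget is $O(d^2)$ samples, a constant number per parameter.

Attention-indexed models [2] are a setting for this question. Xu, Sagitova, Zdeborová and Krzakala [3] derived their SGD dynamics and compared direct, tied and untied training for one student and one teacher matrix. They obtained weak recovery from the initial velocity of the overlap, gave conditions under which no overlap appears, and treated strong recovery under an assumed Polyak–Łojasiewicz inequality. They did not determine which targets can be learned, or to what risk. Factorized dynamics have also been studied for quadratic networks [4] and as a preconditioner for attention [5]. Head specialization has been analyzed in the single-location model, where it occurs by escape from a saddle [6, 7].

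For multi-index models, learning from a linear number of samples is governed by the information exponent [8] and by staircase conditions [9, 10, 11]. A direction becomes accessible when it has a linear effect on the label, conditionally on the directions already found. Attention scores are asymptotically Gaussian [3], so one might expect the same condition here. Learnability would then depend only on the link and on the first two trace moments of the teacher.

We show that this is right for direct training and wrong for factorized attention. Let $T_1,T_2,T_3$ be independent Wishart matrices with the same law. Suppose the label is linear in a score of $A=T_1-T_2$ and depends on $B=T_1+T_2-2T_3$ only through a Hermite polynomial of high degree. Since $B$ is orthogonal to both $A$ and the identity, the usual staircase stops at $A$. A tied head pushed in the direction $A$, however, evolves as $e^{tA}S_0e^{tA}$. This matrix contains $A^2$, which is correlated with $B$, so learning continues.

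The exponential form of factorized flows is classical [12]. Nonlinear functions of a sum of free matrices are also known to carry information on the summands, a fact used in denoising [13] and unmixing [14]. Here we show that SGD exploits this information, and we identify exactly how far it gets. The contributions are as follows.

- **An exact learnability condition.** For each parameterization we define a subspace of the teacher span by a finite recursion, the *algebraic staircase*. SGD cannot beat the best predictor based on this subspace (Theorem 1), and a random student attains that risk (Theorem 2).
- **A limit on what factorization can add.** The lower bound for tied attention holds for every polynomial parameterization. This includes deep attention-only students with all query, key and value matrices trained.
- **Explicit criteria for independent heads.** Tied attention performs a partition refinement on the teacher heads, the three parameterizations are strictly ordered, and softmax heads are separated according to their dimensions.

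Section 2 defines the staircase, Section 3 states the two theorems, and Section 4 treats independent heads. All proofs are in the appendices.

## 2 Attention-indexed models and their algebraic staircase

Fix $L\ge2$ and let the tokens $x_1,\dots,x_L$ be independent $\mathcal N(0,I_d)$ vectors. Single-token models are included, since the link may ignore a token. Write $\tau=\frac1d\operatorname{Tr}$ and $\langle A,B\rangle=\tau(AB^\top)$. The associated norm is $\|\cdot\|_2$, and $\|\cdot\|$ is the operator norm. For all parameterizations we use the centered scores

$$G_{ij}(S)=\langle S,Z_{ij}\rangle=\frac{x_i^\top Sx_j-\delta_{ij}\operatorname{Tr}S}{\sqrt d},\qquad Z_{ij}=\sqrt d\,(x_ix_j^\top-\delta_{ij}I).$$

The label is $y=f(G(T_1),\dots,G(T_K))\in\mathbb R^p$. Let $\mathcal C_\Lambda$ be the class of $C^4$ functions whose derivatives of order $0$ to $4$ are bounded by $\Lambda(1+|z|)^\Lambda$.

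**Assumption 1.**

1. The $T_k$ are deterministic, $\sup_d\|T_k\|<\infty$, and $\tau(w)$ converges for every word $w$ in the $T_k,T_k^\top$.
2. A linear relation among the $T_k,T_k^\top$ that holds in the limit holds for every $d$.
3. The link $f$ is fixed and lies in some $\mathcal C_\Lambda$. One coordinate of $y$ is the constant $1$, which the learner can always append.

The limiting traces define a real $C^*$-algebra $\mathcal A$ with a faithful trace $\tau$. Let $\mathcal T\subset\mathcal A$ be the span of the $T_k,T_k^\top$, and let $\mathsf P$ be the orthogonal projection onto $\mathcal T$. All subspaces below are closed under transposition.

We write $\mathbb E_x$ for expectation over the tokens. Under the plain symbol $\mathbb E$, the scores are replaced by the centered Gaussian process with the same covariance,

$$\mathbb E\,G_{ij}(A)G_{kl}(B)=\delta_{ik}\delta_{jl}\langle A,B\rangle+\delta_{il}\delta_{jk}\langle A,B^\top\rangle .$$

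This process is defined on any tracial algebra, and orthogonal subspaces have independent scores. For $F=\phi(G(A_1),\dots,G(A_q))$, set

$$D_{ij}F=\sum_b\big(\partial_{b,ij}\phi\;A_b+\partial_{b,ji}\phi\;A_b^\top\big).$$

Gaussian integration by parts reads $\mathbb E[F\,G_{ij}(S)]=\langle\mathbb E D_{ij}F,S\rangle$.

The staircase alternates two operations. The first is the conditioning step of [10]. Given a subspace $\mathcal V$, the teacher directions that a gradient can expose are

$$\operatorname{St}(\mathcal V)=\operatorname{span}\big\{\mathbb E[\psi\,D_{ij}y_r]:\ \psi\text{ a square-integrable function of }G(\mathcal V),\ i,j\le L,\ r\le p\big\}\subset\mathcal T .$$

The second depends on the parameterization $\pi$. Let $\operatorname{alg}(\mathcal E)$ be the span of all products of elements of $\mathcal E$, including the empty product $1$. Let $\operatorname{odd}(\mathcal E)$ be the span of the products of odd length. Define

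$$[\mathcal E]_{\rm direct}=\mathcal E,\qquad [\mathcal E]_{\rm untied}=\begin{cases}\operatorname{odd}(\mathcal E)&\text{if }\tau\text{ vanishes on }\operatorname{odd}(\mathcal E),\\ \operatorname{alg}(\mathcal E)&\text{otherwise,}\end{cases}\qquad [\mathcal E]_{\rm tied}=\operatorname{alg}(\mathcal E).\tag{1}$$

**Definition (algebraic staircase).** Set

$$\mathcal E^0=\{0\},\qquad \mathcal E^{n+1}=\operatorname{St}\big([\mathcal E^n]_\pi\big).\tag{2}$$

Both operations are monotone, so the sequence increases to a fixed point $\mathcal E_\pi$ in at most $\dim\mathcal T$ steps. The visible subspace, the hidden subspace and the staircase risk are

$$\mathcal U_\pi=\mathsf P[\mathcal E_\pi]_\pi,\qquad \mathcal H_\pi=\mathcal T\ominus\mathcal U_\pi,\qquad \mathcal R_\pi=\mathbb E\big|y-\mathbb E[y\mid G(\mathcal E_\pi)]\big|^2 .$$

**Lemma 1.** (a) $\operatorname{St}(\mathcal V)=\operatorname{St}(\mathsf P\mathcal V)$ for every subspace $\mathcal V$. (b) $\mathbb E[y\mid G(\mathcal U_\pi)]=\mathbb E[y\mid G(\mathcal E_\pi)]$.

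Part (a) explains why products matter. To climb the next step, a partial correlation with a teacher direction is as useful as the direction itself. By part (b), $\mathcal R_\pi=0$ whenever $\mathcal U_\pi=\mathcal T$, for every link. Monotonicity gives $\mathcal R_{\rm tied}\le\mathcal R_{\rm untied}\le\mathcal R_{\rm direct}$.

## 3 Online SGD of direct, untied and tied attention

A student has finitely many heads $S_a$. It predicts $g(G(S))$, where $G(S)$ collects their scores and $g$ is the *readout*. Its weights are $d\times d$ matrices. A direct head is itself a weight, an untied head is $U_aV_a^\top$, and a tied head is $W_aW_a^\top$. In a *polynomial* parameterization, the heads are arbitrary fixed noncommutative polynomials in the weights and their transposes. By [3, Appendix B.1], this covers multi-layer, multi-head attention-only networks with centered scores.

Each weight starts at $sC\Pi$. Here $s>0$ is a fixed scale, $\Pi$ is a uniformly random projection of rank $d_h=\lfloor\rho d\rfloor$ with $\rho\in(0,1]$, and $C$ has i.i.d. $\mathcal N(0,1/d_h)$ entries. The two factors of an untied head share $\Pi$, and everything else is independent. For tied and untied heads this is equivalent to training Gaussian factors of size $d\times d_h$.

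Each step uses a new sample and updates every weight by

$$W^{(n+1)}=W^{(n)}-\frac\eta d\,\nabla_W\,\tfrac12\big|y-g_n(G(S))\big|^2 .\tag{3}$$

Step $n$ corresponds to time $nh$, where $h=\eta/d^2$. We assess the trained heads by

$$\operatorname{Risk}_\Lambda(S)=\inf_{g\in\mathcal C_\Lambda}\mathbb E_x\big|y-g(G(S))\big|^2 .$$

Fitting this last $g$ is a regression in fixed dimension. For heads of bounded norm, least squares over a finite net of $\mathcal C_\Lambda$ solves it to any fixed accuracy from a number of samples independent of $d$.

### 3.1 Limits of recovery

**Theorem 1.** Let Assumption 1 hold. Fix a student with parameterization $\pi$, or fix any polynomial student and put $\pi=\mathrm{tied}$. Fix constants $\Lambda,C_*,t_*$. Let $\eta=\eta_d>0$ be bounded, and let the readouts $g_n\in\mathcal C_\Lambda$ depend on the past in any way. Let $n_*$ be the first step at which $nh>t_*$ or some weight has norm above $C_*$. Then, as $d\to\infty$, for every head $a$ and every $R\in\mathcal H_\pi$,

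$$\max_{n<n_*}\big|\langle S_a^{(n)},R\rangle\big|\xrightarrow{\ \mathbb P\ }0,\qquad \min_{n<n_*}\operatorname{Risk}_\Lambda(S^{(n)})\ \ge\ \mathcal R_\pi-o_{\mathbb P}(1).$$

The theorem covers any $O(d^2)$ samples, including constant $\eta$, where the noise of SGD does not vanish. With $\eta\asymp1/\log d$ it covers the $d^2\log d$ scale of [3]. The readout may be trained along with the heads. The norm condition keeps the student in the extensive-rank regime. In [3] such a bound is enforced by a large weight decay, which we do not use.

### 3.2 Strong recovery and its sample complexity

The matching upper bound uses one attention layer followed by a random two-layer network. Apart from the choice of its size and hyperparameters, the student does not depend on the teacher.

A *block* has $N$ heads, whose weights have initial scales $s_j\in[1,2]$. It maps the scores $z$ of its heads to

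$$g_\theta(z)=\sum_{m=1}^Nc_m\cos(B_m\cdot z+b_m),$$

where all entries of $c_m\in\mathbb R^p$, $B_m$ and $b_m$ lie in $[-1,1]$. The parameter $\theta=(s,c,B,b)$ is uniform on this box, denoted by $\Theta_N$. The *random student* consists of $M$ independent blocks and has the fixed readout $\lambda(g_{\theta_1}+\dots+g_{\theta_M})$. All its heads are trained together by (3).

**Theorem 2.** Let Assumption 1 hold. If $\pi=\mathrm{tied}$, assume that the $T_k$ are symmetric. Fix $\varepsilon>0$. Choose, in this order, $N$ large, $t$ small, $M$ large, $\lambda$ small, $\eta$ small and $\Lambda$ large, with thresholds independent of $d$. Train the random student for

$$n=\lfloor t\,d^2/(\lambda\eta)\rfloor$$

steps. For all large $d$, the following hold with probability at least $1-\varepsilon$:

1. all weights have norm at most $\Lambda$ throughout training;
2. every $A\in\mathcal E_\pi$ is within $\|\cdot\|_2$-distance $\varepsilon\|A\|_2$ of the span of the trained heads and their transposes;
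3. $\operatorname{Risk}_\Lambda(S^{(n)})\le\mathcal R_\pi+\varepsilon$.

The two theorems identify $\mathcal R_\pi$ as the optimal risk of online SGD on this scale. In particular, **a target can be learned to arbitrary accuracy from $O(d^2)$ samples under $\pi$ if and only if $y$ is a function of $G(\mathcal E_\pi)$.** For symmetric teachers, tied attention is optimal among all polynomial parameterizations.

**Remark.** Take one symmetric teacher matrix with $\tau(T)\ne0$. Then $\mathsf P1\neq0$, so $\mathcal U_{\rm tied}=\mathcal T$ and tied attention learns every link. Direct and untied attention learn nothing if all $\mathbb E D_{ij}y_r$ vanish. The symmetry breaking found in [3] for tied attention is thus the contribution of the empty product in (1).

The proof of Theorem 2 studies the linear span of the heads produced by random blocks. By analytic continuation in $\theta$, this span also contains the outputs of specially designed blocks, which are never actually run. We show that such blocks can execute simple programs, and that programs can carry out (2). Small-time expansions were used for staircase functions in [9], and programmed gradient dynamics appear in [15]. A further difficulty here is that factorized heads produce only symmetrized products. We obtain the remaining ones by averaging over the random initialization.

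## 4 Teachers with independent heads

Let $W_k,U_k,V_k$ now be independent teacher factors of size $d\times\lfloor\rho_kd\rfloor$, with i.i.d. $\mathcal N(0,1/d)$ entries and $\rho_k>0$. A *tied teacher* has $T_k=W_kW_k^\top$, and an *untied teacher* has $T_k=U_kV_k^\top$. Assumptions 1.1 and 1.2 hold almost surely.

In these two cases let $\mathfrak A=\mathbb R^K$ and $\mathfrak A=M_2(\mathbb R)^K$, with the coordinatewise product. Define respectively

$$T(a)=\sum_ka_kW_kW_k^\top,\qquad T(a)=\sum_k[U_k\ V_k](a_k\otimes I)[U_k\ V_k]^\top .$$

Equip $\mathfrak A$ with the trace $\varphi(a)=\sum_k\rho_k\operatorname{Tr}a_k$. For a subspace $\mathfrak e\subset\mathfrak A$, define $[\mathfrak e]_\pi$ by (1), with $\varphi$ in place of $\tau$.

**Proposition 1.** If $\mathcal E=T(\mathfrak e)\subset\mathcal T$, then $\mathsf P[\mathcal E]_\pi=\mathsf P\,T([\mathfrak e]_\pi)$. For a tied teacher $\mathsf PT(a)=T(a)$. For an untied teacher, $\mathsf P$ deletes the diagonal entries of each $a_k$.

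Products of large matrices therefore act as coordinatewise products of their coefficients. Write $T_B=\sum_{k\in B}T_k$.

**Corollary 1 (partition refinement).** Consider a tied teacher, and let $\nabla_kf$ be the gradient with respect to the symmetric matrix $G(T_k)$. Start with all heads in one class. Given a partition $\mathcal P$, form the next one by keeping $k$ and $l$ together exactly when

$$\mathbb E\big[\nabla_kf-\nabla_lf\ \big|\ G(T_B),\ B\in\mathcal P\big]=0 .$$

The partitions stabilize at some $\mathcal P_\infty$, and

$$\mathcal R_{\rm tied}=\mathbb E\big|y-\mathbb E[y\mid G(T_B),B\in\mathcal P_\infty]\big|^2 .$$

In particular, if the $K$ mean gradients $\mathbb E\nabla_kf$ are distinct, then $\mathcal R_{\rm tied}=0$, whatever the higher Hermite components of $f$.

**Corollary 2 (strict hierarchy).** Take a tied teacher with three heads of equal dimension. Let

$$y=G_{12}(T(a))+\operatorname{He}_k\big(G_{12}(T(b))\big),\qquad k\ge2,$$

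with $a,b$ scaled so that both scores have unit variance. The optimal risks are:

| $a\propto$ | $b\propto$ | $\mathcal R_{\rm direct}$ | $\mathcal R_{\rm untied}$ | $\mathcal R_{\rm tied}$ |
|---|---|---|---|---|
| $(1,2,-3)$ | $(5,-4,-1)$ | $k!$ | $0$ | $0$ |
| $(1,-1,0)$ | $(1,1,-2)$ | $k!$ | $k!$ | $0$ |

In both rows $T(a)$ and $T(b)$ are traceless and orthonormal, so the two targets have the same Gaussian limit. Untied attention learns only the first. Its learnable class therefore cannot be read from the limiting loss landscape.

Our last application is multi-head softmax attention. Let $\sigma$ be the row-wise softmax and put $\hat T_k=U_kV_k^\top/\sqrt{\rho_k}$. This is the usual division of the scores by the square root of the head dimension.

**Corollary 3 (head specialization).** Let $y=\sum_{k=1}^K\sigma(G(\hat T_k))$ with $K\ge2$. For a partition $\mathcal P$ of the heads, set

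$$r(\mathcal P)=\mathbb E\big|y-\mathbb E[y\mid G(\hat T_B),B\in\mathcal P]\big|^2 .$$

Let $\mathcal P_0$ have one class, and let $\mathcal P_\rho$ group the heads with equal $\rho_k$. Then

$$\mathcal R_{\rm direct}=r(\mathcal P_0)>0,\qquad \mathcal R_{\rm untied}=\mathcal R_{\rm tied}=r(\mathcal P_\rho).$$

The last quantity vanishes if and only if the $\rho_k$ are distinct. Otherwise no polynomial parameterization learns the target on this scale.

**Remark.** The mechanism already acts in an ordinary student. Train one untied head with readout $\sigma$ and unit scales on this teacher. Its limiting flow satisfies

$$\langle S(t),\hat T_k-\hat T_l\rangle=\tfrac43\alpha^3\big(\rho_k^{-1}-\rho_l^{-1}\big)t^3+O(t^4)\tag{4}$$

for a constant $\alpha>0$. The student initially favors the narrowest head, although the limiting loss is symmetric in the heads.

## 5 Conclusion and future work

On the $d^2$ scale, the parameterization of attention affects what can be learned through one property: which products of known matrices it forms. Together with Gaussian conditioning, this property determines the optimal risk of online SGD for every attention-indexed teacher.

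Several questions remain. Theorem 1 concerns the squared loss, bounded time and bounded operator norms, and it is not a lower bound for all efficient algorithms. Longer runs may leave a fixed point of (2) by amplifying finite-size fluctuations. Theorem 2 uses an overparameterized student with a refitted readout, and it gives no explicit bound on the number of heads. It is open when a softmax student of the teacher's own size converges to $\mathcal R_\pi$. We have also not treated uncentered untied scores, which bring in the fast mean dynamics of [3].

## A Notation and standard facts

Constants $C,c$ never depend on $d$. We use four facts from free probability, applied to the complexifications of our real algebras.

**(F1)** Consider independent norm-bounded families of random matrices, each convergent in moments and invariant in law under simultaneous orthogonal conjugation. They are asymptotically free, in probability, from one another and from any bounded deterministic family convergent in moments [16]. This applies to the initial weights and the teacher.

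Let $\mathcal M$ be the reduced free product of $\mathcal A$ with the limits of the initial weights. Let $\mathsf E:\mathcal M\to\mathcal A$ be the trace-preserving conditional expectation.

**(F2)** $\mathsf E$ maps a word to a polynomial in those of its letters that lie in $\mathcal A$. If $X,X'$ are traceless elements of an algebra free from $\mathcal A$, and $A\in\mathcal A$, then $\mathsf E[XAX']=\tau(XX')\tau(A)$. Both statements follow from the definition of freeness [17].

**(F3)** If $Y_1,\dots,Y_k\in\mathcal M$ involve the initial weights of disjoint sets of heads, they are free over $\mathcal A$. The operator-valued Voiculescu inequality [18] then gives

$$\Big\|\frac1k\sum_l(Y_l-\mathsf EY_l)\Big\|\le\frac6{\sqrt k}\max_l\|Y_l\| .$$

**(F4)** The compound Wishart matrices $T(a)$ of Section 4 converge jointly in moments, almost surely. Their limiting free cumulants are $\kappa_r(T(a_1),\dots,T(a_r))=\varphi(a_1\cdots a_r)$ [17, 19].

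The next estimates are essentially those of [3]. We include their short proof.

**Lemma 2.** Let $F=\phi(G(A_1),\dots,G(A_q))$, where $\|A_b\|\le C$ and $\phi$ has polynomially bounded derivatives up to order three. Uniformly under these bounds,

$$\mathbb E_xF=\mathbb EF+O(d^{-1/2}),\qquad \big\|\mathbb E_x[FZ_{ij}]-\mathbb ED_{ij}F\big\|=O(d^{-1/2}).$$

*Proof.* Each score $Q$ is a centered quadratic form with bounded moments, and $\mathbb E_x[Q\psi]=\frac12\mathbb E_x[\nabla Q\cdot\nabla\psi]$. For two scores, $\frac12\nabla Q\cdot\nabla Q'$ has mean $\operatorname{Cov}(Q,Q')$ and variance $O(1/d)$.

Interpolate between the scores and an independent Gaussian copy, with weights $\sqrt u$ and $\sqrt{1-u}$. The $u$-derivative of the expectation of $\phi$ is half the sum, over $Q,Q'$, of the expectations of

$$\big(\tfrac12\nabla Q\cdot\nabla Q'-\operatorname{Cov}(Q,Q')\big)\,\partial_Q\partial_{Q'}\phi .$$

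Cauchy–Schwarz gives the first claim, using only two derivatives of $\phi$.

Two integrations by parts give

$$\mathbb E_x[FZ_{ij}]=\mathbb E_xD_{ij}F+\sqrt d\sum_{Q,Q'}\mathbb E_x\big[\partial_Q\partial_{Q'}\phi\ \nabla_{x_i}Q\,(\nabla_{x_j}Q')^\top\big].$$

For a unit vector $v$, the variable $v\cdot\nabla_{x_i}Q$ is Gaussian with variance $O(1/d)$. The last term therefore has norm $O(d^{-1/2})$. Apply the first claim to the coefficients of $D_{ij}F$. ∎

## B Theory in Section 2

### B.1 Proof of Lemma 1

(a) The functions $\psi=\exp\big(\mathrm i\sum_bB_b\cdot G(A_b)\big)$ with $A_b\in\mathcal V$ span a dense set of functions of $G(\mathcal V)$. The scores of $A_b-\mathsf PA_b$ are independent of $G(\mathcal T)$. Replacing each $A_b$ by $\mathsf PA_b$ therefore multiplies $\mathbb E[\psi D_{ij}y_r]$ by a positive constant. The two spans agree.

(b) We have $\mathcal E_\pi\subset\mathcal U_\pi$, and $\operatorname{St}(\mathcal U_\pi)=\mathcal E_\pi$ by (a). The function $\bar y=\mathbb E[y\mid G(\mathcal U_\pi)]$ is obtained by integrating out the independent variables $G(\mathcal H_\pi)$. For $A\in\mathcal U_\pi\ominus\mathcal E_\pi$,

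$$\langle D_{ij}\bar y_r,A\rangle=\mathbb E\big[\langle D_{ij}y_r,A\rangle\mid G(\mathcal U_\pi)\big]=0 .$$

These are the derivatives of $\bar y$ along the columns of the covariance matrix of $G(\mathcal U_\pi\ominus\mathcal E_\pi)$. Hence $\bar y$ does not depend on that Gaussian vector. ∎

## C Theory in Section 3

Put $\xi_{aij}=(y-g_n)\cdot\partial_{a,ij}g_n$ and $\hat H_a=\sum_{ij}\xi_{aij}Z_{ij}$. We say that a head moves with *drive* $H$ if

$$\dot S=H\ \ \text{(direct)},\qquad \dot U=HV,\ \ \dot V=H^\top U\ \ \text{(untied)},\qquad \dot W=(H+H^\top)W\ \ \text{(tied)}.\tag{5}$$

Update (3) is an Euler step of length $h$ for (5), with drive $\hat H_a$. For any polynomial parameterization, the increment of a weight or of its transpose is a fixed finite linear combination of terms

$$h\,\xi\;uZ_{ij}v,\tag{6}$$

where $\xi$ is one of the $\xi_{akl}$ and $u,v$ are words in the weights and their transposes.

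### C.1 Proof of Theorem 1

Drop the subscript $\pi$ from $\mathcal E,\mathcal U,\mathcal H$. By Assumption 1.2, elements of $\mathcal T$ have canonical representatives in dimension $d$. A linear change of size $o(1)$ makes this identification isometric and alters the Gaussian expectations below by $o(1)$. All estimates are for $n<n_*$.

**Step 1: The mean gradient.** Let $\omega=\max|\langle S_a,R\rangle|$, over the heads and a basis of $\mathcal H$. Let $S'_a$ be $S_a$ minus its projection onto $\mathcal H$. Then $\|S_a-S_a'\|_2\le C\omega$ and $\mathsf PS_a'\in\mathcal U$. By Lemma 1(a),

$$\mathbb E[\psi(G(S'))D_{ij}y_r]\in\operatorname{St}(\mathcal U)=\mathcal E$$

for every $\psi$.

The element $D_{ij}\xi$ is the sum of $\sum_r\partial g_{n,r}\,D_{ij}y_r$ and a combination of the $S_b,S_b^\top$. Replacing $S$ by $S'$ in $\partial g_{n,r}$ changes it by $O(\omega)$ in $L^2$. With Lemma 2, we get

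$$\mathbb E_x[\xi Z_{ij}]=\sum_b(\beta_bS_b+\beta_b'S_b^\top)+E+\Delta,\qquad E\in\mathcal E,\quad\|\Delta\|\le C\omega+o(1),\tag{7}$$

where $\beta_b,\beta_b'$ and $E$ are bounded.

Since $G(\mathcal H)$ is independent of $(G(S'),G(\mathcal U))$, Lemma 1(b) gives $\mathbb E|y-g(G(S'))|^2\ge\mathcal R_\pi$ for all $g$. The same replacement and Lemma 2 yield

$$\operatorname{Risk}_\Lambda(S)\ge\mathcal R_\pi-C\omega-o(1).$$

It remains to show that $\omega\to0$ uniformly in $n<n_*$.

**Step 2: The tracked moments.** The *letters* are the weights, their transposes and a basis of $\mathcal E$. Rescale them by a constant so that each has norm at most $1/2$. The *tests* are a basis of $\mathcal H$. There are three cases.

- If $\pi=\mathrm{direct}$, we track the words of length one.
- If $\pi=\mathrm{untied}$ and $\tau$ vanishes on $\operatorname{odd}(\mathcal E)$, we are in the *odd case*. Call $U_a$, $U_a^\top$ and the letters from $\mathcal E$ odd. We track the words with an odd number of odd letters, and we add $I$ to the tests.
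- Otherwise $[\mathcal E]_\pi=\operatorname{alg}(\mathcal E)$, and we track all words.

Let $\mu_m^{(n)}$ be the maximum of $|\langle R,w\rangle|$ at step $n$, over tests $R$ and tracked words $w$ of length at most $m$. It is bounded uniformly in $m$, and $\omega\le C\mu_c$ for a constant $c$.

We claim that $\mu_m^{(0)}\to0$ in probability. In the direct case this follows from (F1), since the initial weights are traceless in the limit. In the other cases, (F1) and (F2) show that $\langle R,w\rangle$ tends to $\langle R,\mathsf Ew\rangle$, with $\mathsf Ew\in\operatorname{alg}(\mathcal E)$. This settles the third case.

In the odd case, negating all odd letters preserves the limiting joint moments, so it commutes with $\mathsf E$. Hence $\mathsf Ew\in\operatorname{odd}(\mathcal E)$, which is orthogonal to $\mathcal H$ and to $1$.

**Step 3: One-step expansion.** Fix a test $R$ and a tracked word $w$ of length at most $m$. Expand the increment of $\langle R,w\rangle$ according to the number of letters replaced by terms (6). Below, $C$ and $c$ do not depend on $m$, while the $o(1)$ terms may.

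*One replacement.* There are at most $Cm$ terms. Take the conditional expectation and insert (7). The heads and $E$ produce tracked words of length at most $m+c$. In the odd case this holds because (5) preserves parity when the drive is counted as odd. The total is at most $h\,(Cm\,\mu_{m+c}+o(1))$.

*Two replacements.* These do not occur in the direct case. For matrices $P,Q$ of bounded norm, in every $L^q$,

$$h^2\tau(PZ_{ij}QZ_{kl})=h^2\big[(x_l^\top Px_i)(x_j^\top Qx_k)+O(d)\big]=h\eta\,\big[\delta_{il}\delta_{jk}\tau(P)\tau(Q)+O(d^{-1/2})\big].$$

Write $w=w_1\ell w_2\ell'w_3$, and replace $\ell,\ell'$ by $uZ_{ij}v$ and $u'Z_{kl}v'$. The conditional expectation of this term is at most

$$h\,\big(C\,|\tau(Q)|\,|\langle R,\tilde w\rangle|+o(1)\big),\qquad Q=vw_2u',\quad \tilde w=w_1uv'w_3 .$$

If $\tilde w$ is tracked, the product of traces is at most $2^{-|w_2|}\mu_{m+c}$. If it is not, we are in the odd case and $Q$ is tracked. Since $I$ is a test, the product is then at most $C2^{-|w_1|-|w_3|}\mu_{m+c}$. The sum of these geometric factors over pairs of positions is at most $2m+4$. The total is again at most $h\,(Cm\,\mu_{m+c}+o(1))$.

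*Three or more replacements.* The Frobenius norm of $hZ_{ij}$ is $O(\eta d^{-1/2})$ in every $L^q$. A term with $r\ge3$ replacements is therefore $O(\eta^rd^{-1-r/2})=o(h)$.

A one-replacement term is $h\xi$ times a score of a bounded matrix. The increment of $\langle R,w\rangle$ thus has conditional second moment $O_m(h^2)$. By Doob's inequality, its martingale part is $O_m(\sqrt h)$ in $L^2$, uniformly over the $t_*/h$ steps.

**Step 4: Closing the hierarchy.** Let $\delta_m(t)$ be the limit superior, as $d\to\infty$, of the expectation of

$$\max\{\mu_m^{(n)}:\ n<n_*,\ nh\le t\}.$$

Steps 2 and 3 and the reverse Fatou lemma give

$$\delta_m(t)\le Cm\int_0^t\delta_{m+c}(u)\,du,\qquad \delta_m\le C .$$

We finish with the Ovsyannikov iteration, also used in [3]. If all $\delta_m$ vanish on $[0,t_0]$, then $k$ iterations give

$$\delta_m(t_0+u)\le C\,\frac{(Cu)^k}{k!}\prod_{j<k}(m+jc).$$

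For $u=1/(2Cc)$ the right side tends to zero as $k\to\infty$, for every $m$. Finitely many such intervals cover $[0,t_*]$. Hence $\delta_c(t_*)=0$, and Step 1 concludes the proof. ∎

### C.2 Proof of Theorem 2

From now on, $\mathcal M$ contains the initial weights of countably many heads.

#### C.2.1 The limiting flow

For a fixed readout, the *flow* is (5) with drives $H_a=\sum_{ij}\mathbb ED_{ij}\xi_{aij}$. It is defined both in dimension $d$ and in $\mathcal M$. Its vector field is a polynomial in the matrices, with Gaussian expectations as coefficients. These are continuous functions of the inner products. They are also locally Lipschitz in the heads, because the Gaussian scores are linear. The vector field is thus bounded and Lipschitz on operator-norm balls, uniformly in $d$.

**Lemma 3.** Suppose the flow stays in a fixed ball on $[0,t_*]$, both in $\mathcal M$ and, with probability tending to one, in dimension $d$.

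(a) The trace of any word in the teacher and the weights $W(t)$ converges in probability to its value in $\mathcal M$.

(b) For every $\varepsilon>0$ and every small enough constant $\eta$, with probability tending to one, $\|W^{(n)}-W(nh)\|\le\varepsilon$ for all weights and all $nh\le t_*$.

*Proof.* (a) An Euler scheme with $k$ steps has error $O(1/k)$ in norm, uniformly in $d$ and in $\mathcal M$. Its iterates are polynomials in the initial weights and the teacher. Their coefficients and traces converge by (F1) and induction.

(b) Stop SGD when it leaves a slightly larger ball. All moments of $\xi$ are bounded. Truncating $\xi$ at $d^{1/4}$ therefore leaves the trajectory unchanged with high probability, and changes the mean increments by $o(h)$. By Lemma 2, the mean increment equals $h$ times the vector field, up to $o(h)$ in norm.

For fixed unit vectors $e,e'$, the variable $e^\top uZ_{ij}ve'/\sqrt d$ is conditionally subexponential with bounded norm. The centered increments $\zeta$ of $e^\top We'$ thus satisfy

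$$\mathbb E_x|\zeta|^k\le k!\,Ch^2d\,(Chd^{3/4})^{k-2},\qquad k\ge2 .$$

The total variance parameter is $O(\eta/d)$, and the scale parameter is $O(\eta d^{-5/4})$. By the martingale Bernstein inequality, the partial sums exceed $\delta\le1$ with probability at most $2\exp(-c\delta^2d/\eta)$.

Take a union bound over the at most $9^{2d}$ pairs from a $1/4$-net of the sphere. If $\eta\le c'\delta^2$, the martingale has norm at most $2\delta$ throughout, with probability tending to one. Grönwall's inequality bounds the distance to the flow by $C\delta+o(1)$. For small $\delta$ this also removes the stopping. ∎

#### C.2.2 Random blocks simulate programs

The *block flow* is (5) for a single block, with drives

$$H_a=\sum_{ij}\mathbb ED_{ij}(y\cdot\partial_{a,ij}g_\theta).$$

It is gradient ascent on $\mathbb E[y\cdot g_\theta]$. Denote its heads in $\mathcal M$ by $S_a(t;\theta)$.

The initial weights are bounded in norm with high probability. We can therefore choose $t_N>0$ so that, for all $\theta\in\Theta_N$, no weight moves by more than $1$ before time $t_N$, in $\mathcal M$ or in dimension $d$. Fix $t\in(0,t_N]$. Let $\mathcal V_N$ be the closed span in $L^2(\mathcal A)$ of the elements $\mathsf ES_a(t;\theta)$, $\theta\in\Theta_N$, and their transposes. Let $\mathcal V$ be the closed span of all the $\mathcal V_N$.

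Let $\mathcal F\subset\mathcal M$ be a finite family with scores $z$. An *admissible* function of $\mathcal F$ is a linear combination of terms $y_r\,q(z)\cos(B\cdot z+b)$, with $q$ a polynomial. A *drive over* $\mathcal F$ is an element $\sum_{ij}\mathbb ED_{ij}F_{ij}$ with all $F_{ij}$ admissible. Every $H$ in the span of $\mathcal F$ and its transposes is such a drive, because $y$ has a constant coordinate and $D_{12}G_{12}(H)=H$.

A *program* has a finite ordered list of heads, initialized at unit scale, and finitely many stages of unit duration. In each stage, one head moves with a drive over the heads that precede it, and all other heads rest. An untied head may be declared *one-sided*, which means that its factor $U$ never moves.

**Lemma 4.** The spaces $\mathcal V_N$ do not depend on $t$, and they increase with $N$. Every head $S$ at the end of a program satisfies $\mathsf ES\in\mathcal V$.

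*Proof.* Call a system of equations for finitely many heads *simulable* if $\mathsf ES_a(u)\in\mathcal V$ for every head, throughout its interval of existence. By Grönwall's inequality, simulability passes to the limit when vector fields converge uniformly on bounded sets to a field that is Lipschitz on bounded sets.

**Step 1: Analytic continuation.** Let $\zeta$ be a standard Gaussian vector generating $G(\mathcal T)$. Write $B\cdot z$ as $\nu\cdot\zeta$ plus an independent Gaussian variable of variance $v$. Both $\nu$ and $v$ are polynomials in $B$ and the inner products. The coefficients of the block flow are polynomial combinations of expressions

$$\mathbb E\big[\phi(\zeta)\cos(B\cdot z+b)\big]=e^{-v/2}\,\mathbb E\big[\phi(\zeta)\cos(\nu\cdot\zeta+b)\big],$$

with $\phi$ of polynomial growth. These are entire functions of $(\nu,v,b)$. Solutions are therefore analytic in time, and their Taylor coefficients at time zero are entire in $\theta$.

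Let $A\in L^2(\mathcal A)$ be orthogonal to $\mathcal V_N$, so that $\langle A,S_a(t;\theta)\rangle=0$ on $\Theta_N$. Multiplying all $c_m$ by a number in $[0,1]$ rescales time and preserves $\Theta_N$. The inner product thus vanishes at all times in $[0,t]$. Its Taylor coefficients vanish on $\Theta_N$, and hence for every real $\theta$.

It follows that $\mathcal V_N$ contains $\mathsf ES_a(u;\theta)$ for all $\theta$ and all times $u$ of existence. In particular it does not depend on $t$. It increases with $N$, since a smaller block is a special case of a larger one. All block flows, with arbitrary parameters, are simulable.

**Step 2: Admissible potentials and arbitrary rates.** A monomial times a cosine is a $B$-derivative of a cosine. Taking difference quotients shows that gradient ascent on $\mathbb EF$ is simulable for every admissible $F$ and all initial scales.

Suppose a weight starts at unit scale and follows $\dot W=\gamma\nabla_W\mathbb EF$. Then $W/\sqrt\gamma$ follows a gradient flow of unit rate from the scale $\gamma^{-1/2}$. This change multiplies the heads by constants, which can be absorbed into $F$. Each weight may therefore be given its own positive rate.

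**Step 3: Triangular systems.** Let $F_{aij}$ be admissible functions of the heads preceding $a$. Take

$$F=\sum_a\epsilon^a\sum_{ij}F_{aij}\,G_{ij}(S_a),$$

and give head $a$ the rate $\epsilon^{-a}$. Its drive is $\sum_{ij}\mathbb ED_{ij}F_{aij}+O(\epsilon)$. Letting $\epsilon\to0$ shows that the triangular system with these drives is simulable. Giving $U_a$ the rate $\epsilon^{1-a}$ makes head $a$ one-sided. Triangular systems exist for all time, since each head solves a linear equation given the preceding ones.

**Step 4: Clocks.** A *clock* consists of four heads. Two of them rest, and $X$ denotes their difference. The other two, $S^+$ and $S^-$, move with drives $X$ and $-X$. Put $Y=S^+-S^-$. Since $X$ and $-X$ have the same law, $\tau(X)=\tau(Y)=0$. By (5) and freeness, the function $\vartheta(u)=\langle X,Y(u)\rangle$ equals

$$2u\|X\|_2^2,\qquad 2\tau\big(|X|\sinh(2u|X|)\big),\qquad 2\tau\big(X\sinh(4uX)\big)$$

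for direct, untied and tied heads respectively. It is strictly increasing.

Place $k$ clocks before the heads of a triangular system, and put $\chi=\prod_{l\le k}G_{12}(X_l)G_{12}(Y_l)$. Let $F$ be an admissible function of heads that do not involve the initial weights of the clocks. By freeness, the traceless elements $X_l,Y_l$ and their transposes are orthogonal to these heads, to $\mathcal T$, and to the other clocks. So $\chi$ is independent of $F$ and its derivatives, and $\mathbb E\chi=\vartheta(u)^k$. Also $\mathbb ED_{ij}\chi=0$, because its coefficients have odd degree. The product rule gives

$$\mathbb ED_{ij}(\chi F)=\vartheta(u)^k\;\mathbb ED_{ij}F .$$

This drive again does not involve the initial weights of the clocks, so the identity applies to all heads by induction.

We may thus multiply each term of each drive by any polynomial in $\vartheta(u)$. On a compact time interval, such polynomials approximate any step function boundedly and in $L^1$. The solutions converge by Grönwall's inequality, applied head by head. A program is a triangular system with step-function coefficients, so it is simulable. ∎

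#### C.2.3 Programs climb the staircase

Consider finite families in $\mathcal M$ that involve finitely many heads. Such a family is *available* if, for every $\varepsilon>0$, some program approximates each member within $\varepsilon$ in norm by a linear combination of its final heads and their transposes. Heads not involved in the family can be relabeled freely, so new heads can always be appended.

Let $\mathcal Y$ be the set of $A\in\mathcal A$ for which $\{A\}$ is available. Programs on disjoint heads can be run one after another. Hence $\mathcal Y$ is a norm-closed subspace, and its finite subsets are available. Lemma 4 gives $\mathcal Y\subset\mathcal V$.

**Lemma 5.** $\mathcal E_\pi\subset\mathcal Y$.

*Proof.* In the tied case, the teacher, the heads and all drives are symmetric.

**Step 1: Basic operations.** Let $H_1,H_2$ be drives over an available family. They depend continuously on the family. Append many new heads, run each with $H_1$ and then with $H_2$, and average. By (F3), the averages of the initial matrices $S$, $WW^\top$ and $\binom UV\binom UV^\top$ tend in norm to $0$, $1$ and $I_2$. We can therefore adjoin to the family:

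- for direct heads, $H_1+H_2$;
- for tied heads, $e^{a_2}e^{2a_1}e^{a_2}$ with $a_l=2H_l$;
- for untied heads, the upper right block of $e^{a_2}e^{2a_1}e^{a_2}$ with $a_l=\begin{pmatrix}0&H_l\\H_l^\top&0\end{pmatrix}$.

By scaling the drives and taking difference quotients, we can also adjoin every Taylor coefficient. The coefficients of $uv^2$ in $e^{va}e^{2ub}e^{va}$ and in $e^{ub}e^{2va}e^{ub}$ are

$$a^2b+ba^2+2aba\qquad\text{and}\qquad2(a^2b+ba^2).$$

They isolate $aba$, which gives $AB^\top A$ for drives $A,B$. After polarization, we have the following operations.

- **(O1)** Any drive over the family can be adjoined, as a first-order coefficient. It is represented by new heads only.
- **(O2)** For tied and untied heads, $\{A,B,C\}=AB^\top C+CB^\top A$ can be adjoined, for $A,B,C$ in the span of the family and its transposes. For tied heads, so can $1$.
- **(O3)** A new untrained head can be adjoined.
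- **(O4)** If $Y$ belongs to an available family, then $\mathsf EY\in\mathcal Y$. To see this, run many disjoint copies of the program and use (F3).

**Step 2: Conditioning.** Let $\psi$ be a cosine of an affine function of scores of elements of $\mathcal Y$. By (O1), $\mathcal Y$ contains

$$\mathbb ED_{ij}(y_r\psi)=\mathbb E[\psi D_{ij}y_r]+\mathbb E[y_rD_{ij}\psi].$$

The last term already lies in $\mathcal Y$. Cosines span a dense set, so $\operatorname{St}(\mathcal Y)\subset\mathcal Y$.

**Step 3: Tied products.** Let $A_1,\dots,A_r\in\mathcal Y$ and $P=(1+u_1A_1)\cdots(1+u_rA_r)$. Let $X$ be a new untrained head minus $1$. Repeated use of (O2) adjoins $PXP^\top$, and then $\{PXP^\top,1,X\}$. By (O4) and (F2), $\mathcal Y$ contains

$$\mathsf E\big[PXP^\top X+XPXP^\top\big]=\tau(X^2)\,\tau(P)\,(P+P^\top).$$

For small $u_1,\dots,u_r$ the scalar factor is nonzero, so $P+P^\top\in\mathcal Y$. Its coefficient of $u_1\cdots u_r$ is $A_1\cdots A_r+A_r\cdots A_1$. Hence $\mathcal Y$ contains the symmetric part of $\operatorname{alg}(\mathcal Y)$. Since $\mathcal T$ consists of symmetric elements, $\mathsf P\operatorname{alg}(\mathcal Y)=\mathsf P\mathcal Y$.

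**Step 4: Untied products.** Let $A,B,C\in\mathcal Y$, and append a one-sided head $S=UV^\top$. By (5), a stage with drive $A$ adds $UU^\top A$ to $S$.

Copy $S$ by (O1), run $S$ with drive $A$, copy it, run it with drive $B$, and copy it again. The copies consist of later heads, which rest while $S$ moves. Their differences are $UU^\top A$ and $UU^\top B$.

So $XA$ and $XB$ are jointly available with the same traceless element $X=UU^\top-1$. By (O2), (O4) and (F2), $\mathcal Y$ contains

$$\mathsf E\{C,XA,XB\}=\mathsf E\big[CA^\top X^2B+XBA^\top XC\big]=\tau(X^2)\big(CA^\top B+\tau(BA^\top)\,C\big).$$

Thus $CA^\top B\in\mathcal Y$, and $\operatorname{odd}(\mathcal Y)\subset\mathcal Y$.

For a new untrained head $S$, we also obtain

$$\mathsf E\{S,C^\top,S^\top\}=2\tau(SS^\top)\,\tau(C)\,1 .$$

If some $C\in\mathcal Y$ has nonzero trace, then $1\in\mathcal Y$, and so $\operatorname{alg}(\mathcal Y)\subset\mathcal Y$.

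In all three cases, $\mathcal E^n\subset\mathcal Y$ implies $\mathsf P[\mathcal E^n]_\pi\subset\mathsf P\mathcal Y$. Lemma 1(a) and Step 2 then give $\mathcal E^{n+1}\subset\mathcal Y$. The lemma follows by induction. ∎

#### C.2.4 Final proof of Theorem 2

Fix an orthonormal basis $E_1,\dots,E_q$ of $\mathcal E_\pi$ and a small $\delta>0$. By Lemmas 4 and 5, for large $N$ each $E_i$ is at distance less than $\delta$ from $\mathcal V_N$. Fix $t\le t_N$. There are finitely many points $\theta^1,\dots,\theta^J\in\Theta_N$ such that each $E_i$ is within $\delta$ of a fixed linear combination of the $\mathsf ES_a(t;\theta^j)$ and their transposes.

First let the $M$ blocks follow their block flows separately. Given any $k$ and any radius, take $M$ large. With probability at least $1-\varepsilon/2$, every $\theta^j$ then has $k$ sampled parameters within that radius. By (F3) and continuity in $\theta$, the average of the corresponding heads is as close as we wish to $\mathsf ES_a(t;\theta^j)$. Each $E_i$ is therefore within $2\delta$ of a linear combination $\tilde E_i$ of heads and transposes. The $\ell^1$ norm of its coefficients does not depend on $M$.

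Now rescale time by $\lambda$ in the flow of the whole student. On bounded sets, its vector field differs from that of the separate block flows by $O(\lambda)$, uniformly in $d$ and in the sampled parameters. For small $\lambda$, the flow thus stays bounded up to the original time $t/\lambda$, and $\|\tilde E_i-E_i\|_2\le3\delta$ at that time.

For small $\eta$, Lemma 3 transfers this to SGD in dimension $d$, with error $4\delta$ and bounded weights. The threshold for $\eta$ is uniform in the sampled parameters. The additional failure probability tends to zero for each value of these parameters, and hence also on average. This proves claims 1 and 2.

Finally, write $\mathbb E[y\mid G(\mathcal E_\pi)]=\bar f(G(E_1),\dots,G(E_q))$, where $\bar f$ lies in some $\mathcal C_{\Lambda'}$. The predictor $\bar f(G(\tilde E_1),\dots,G(\tilde E_q))$ is a function of the student's scores, and it belongs to $\mathcal C_\Lambda$ for large $\Lambda$. By Lemma 2, its risk is at most $\mathcal R_\pi+C\delta+o(1)$, where $C$ depends only on the teacher. Taking $\delta$ small proves claim 3. ∎

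## D Theory in Section 4

### D.1 Proof of Proposition 1

The direct case is immediate. In the other cases, let $R=T(b)\in\mathcal T$ and $A_l=T(a_l)$ with $a_l\in\mathfrak e$. Group the noncrossing partitions in the moment–cumulant formula by the block containing $R^\top$. By (F4),

$$\tau(R^\top A_1\cdots A_r)=\sum_{J\subset\{1,\dots,r\}}\varphi\Big(b^\top\prod_{l\in J}a_l\Big)\prod_{I}\tau\Big(\prod_{l\in I}A_l\Big),\tag{8}$$

where $I$ ranges over the maximal intervals in the complement of $J$. This relation is triangular with unit diagonal. So $R\perp\operatorname{alg}(\mathcal E)$ if and only if $\varphi(b^\top\,\cdot\,)$ vanishes on $\operatorname{alg}(\mathfrak e)$.

All odd moments vanish if and only if all odd cumulants do. The same branch of (1) therefore applies to $\mathcal E$ and to $\mathfrak e$. In the odd branch, only sets $J$ of odd size contribute to (8) when $r$ is odd, so the triangular argument applies to the odd words. In every case,

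$$R\perp[\mathcal E]_\pi\iff\varphi(b^\top a)=0\ \text{ for all }a\in[\mathfrak e]_\pi .$$

By (F4), $\langle T(b),T(a)\rangle=\varphi(b^\top a)+\varphi(b)\varphi(a)$. Either $\varphi$ vanishes on $[\mathfrak e]_\pi$, or $1\in[\mathfrak e]_\pi$. In the second case, both the displayed condition and $R\perp T(1)$ force $\varphi(b)=0$. The displayed condition is thus equivalent to $R\perp T([\mathfrak e]_\pi)$.

Two subspaces with the same orthogonal complement in $\mathcal T$ have the same projection onto $\mathcal T$. For an untied teacher, $\mathcal T$ corresponds to off-diagonal coefficients. The inner product formula shows that these are orthogonal to the diagonal ones. ∎

### D.2 Proof of Corollaries 1 and 2

The unital subalgebras of $\mathbb R^K$ are the spaces of vectors that are constant on the classes of a partition. In the partition for $\operatorname{alg}(\mathfrak e)$, heads $k$ and $l$ lie together exactly when $a_k=a_l$ for all $a\in\mathfrak e$. The coefficient of $T_k$ in $D_{ij}y$ is $\partial_{k,ij}f+\partial_{k,ji}f$. By Proposition 1 and Lemma 1(a), recursion (2) is the stated refinement. Lemma 1(b) gives the risk. This proves Corollary 1.

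In Corollary 2, the vectors $a$, $b$ and $(1,1,1)$ are mutually orthogonal, so $T(a)\perp T(b)$. Since $\operatorname{He}_k'$ has mean zero,

$$\operatorname{St}(\{0\})=\operatorname{St}(\mathbb RT(a))=\mathbb RT(a).$$

This gives $\mathcal R_{\rm direct}=k!$. In both rows the entries of $a$ are distinct, so $\operatorname{alg}(\mathbb Ra)=\mathbb R^3$ and $\mathcal R_{\rm tied}=0$. In the first row $\varphi(a^3)\neq0$, so untied attention generates the same algebra. In the second row $a^3\propto a$ and $\varphi(a)=0$, so the untied recursion stops at $\mathbb RT(a)$. ∎

### D.3 Proof of Corollary 3 and of (4)

The limiting scores $G(\hat T_k)$ are independent standard Gaussian matrices. Let $\mathcal U(\mathcal P)$ be the span of the $\hat T_B,\hat T_B^\top$ with $B\in\mathcal P$. Exchangeability within each class gives $\operatorname{St}(\mathcal U(\mathcal P))\subset\mathcal U(\mathcal P)$. Also

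$$\mathbb ED_{12}y_{12}=\mathbb E[\sigma_{12}(1-\sigma_{12})]\sum_k\hat T_k\ne0 .$$

Hence $\mathcal E_{\rm direct}=\mathcal U(\mathcal P_0)$.

We have $\sum_k\hat T_k=T(a)$ with $a_k=\rho_k^{-1/2}e_{12}$, where $e_{12}$ is a matrix unit. The $k$-th coordinate of $(aa^\top)^ja$ is $\rho_k^{-j}a_k$. By Proposition 1 and the Vandermonde determinant, $\mathcal U_\pi\supset\mathcal U(\mathcal P_\rho)$ for both factorized parameterizations.

Conversely, products of coefficients that are constant on the classes of $\mathcal P_\rho$ remain so. The recursion therefore never leaves $\mathcal U(\mathcal P_\rho)$, and Lemma 1(b) gives the risks.

If $r(\mathcal P)=0$ and some class has two heads, then $\sigma(z+u)+\sigma(z'-u)$ does not depend on $u$. This would make $\sigma$ affine, which it is not. So $r(\mathcal P)=0$ exactly when all classes are singletons.

For (4), the teacher part of the initial drive is $H_0=\sum_k(\alpha\hat T_k+\beta\hat T_k^\top)$ for some $\beta$, where

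$$\alpha=\sum_{ij}\mathbb E\,\partial_{ij}\sigma(G(\hat T_1))\cdot\mathbb E\,\partial_{ij}\sigma(G(S(0))).$$

Both expectations are positive multiples of $e_i(e_j-\mathbf 1/L)^\top$, so $\alpha>0$.

Teacher moments of order at most three are invariant under permutations of the heads. Up to order $t^3$, the only contribution to $\langle S(t),\hat T_k\rangle$ with four teacher letters comes from the term $\frac{(2t)^3}{3!}H_0H_0^\top H_0$ of $S(t)$. In its trace against $\hat T_k^\top$, the pair partitions do not depend on $k$. By (F4), the fourth cumulant equals $\alpha^3/\rho_k$. Subtracting the expressions for $k$ and $l$ gives (4). ∎
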